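# Safe Offline Reinforcement Learning from an Inexact Lagrangian Critic: A Horizon-Free Square-Root Law and the Price of Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe offline actor-critic methods such as WSAC (Wei et al., 2024) assume that the reward and cost values of every candidate policy can be approximated. We ask what an actor can achieve when its only critic approximates the *optimal* Lagrangian value at each price, with Bellman error $\epsilon$. Without constraints, acting greedily loses $O(\epsilon)$. With $m$ constraints and effective horizon $H$, we prove three results. $(i)$ An actor with memory keeps suboptimality and constraint violation below $\tilde O(m^{5/2}\sqrt\epsilon)$, plus a statistical term of order $1/\sqrt N$ for $N$ samples. The approximation term is independent of $H$, and Slater's condition is not needed. $(ii)$ Every algorithm loses $\Omega(\sqrt{m\epsilon})$ in the worst case, at every sample size and under full coverage. $(iii)$ If the output must be stationary, the optimal loss is $\Theta(H^{1/4}\sqrt\epsilon)$ for one constraint. For two constraints it is a constant, even when the critic is exact.

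## 1 Introduction

Safe offline reinforcement learning (RL) seeks a policy that earns high reward and respects cost constraints, using logged data alone. WSAC (Wei et al., 2024) trains a reward critic and a cost critic for each policy it visits, and combines them into one penalized objective. Its authors identify the need to evaluate every iterate as the weakness of primal-dual methods. Their own analysis still assumes that both value functions of every policy in the class are approximately realizable.

Unconstrained RL has an alternative to policy evaluation: approximate the optimal value function and act greedily. The constrained counterpart of that function is the optimal value of the Lagrangian, viewed as a function of the prices placed on reward and costs. We call an approximation of it a *Lagrangian critic*, and ask:

> *What replaces greedy action for a Lagrangian critic, and how much critic error can it tolerate?*

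Two further features of WSAC bear on this question. Its theory returns a mixture of policies, while its implementation returns a single stationary policy. It also treats one constraint and regards the extension to several as routine. For a Lagrangian critic, both distinctions change the answer. Our contributions are as follows.

1. We give an actor whose approximation error is $\tilde O(\sqrt\epsilon)$ for any fixed number of constraints, **independently of the horizon**. It uses no transition model and observes no rewards or costs at deployment.
2. We show that the square root is necessary, even when an optimal policy for every price is known in advance.
3. With one constraint, we show that stationarity costs a factor $H^{1/4}$, with upper and lower bounds that match up to absolute constants.
4. With two constraints, we show that no number of samples suffices to learn a good stationary policy, although an optimal one exists.

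**Table 1.** Error that remains as $N\to\infty$ for a Lagrangian critic with Bellman error $\epsilon$.

| Constraints | Output | Upper bound | Lower bound |
|---|---|---|---|
| none (classical) | greedy policy | $O(\epsilon)$ | |
| $m\ge1$ | any policy | $\tilde O(m^{5/2}\sqrt\epsilon)$, Theorem 5.2 | $\Omega(\sqrt{m\epsilon})$, Theorem 6.1(a) |
| $m=1$ | stationary | $O(H^{1/4}\sqrt\epsilon)$, Theorem 5.4 | $\Omega(H^{1/4}\sqrt\epsilon)$, Theorem 6.1(b) |
| $m\ge2$ | stationary | $O(1)$, trivially | $\Omega(1)$ at $\epsilon=0$, Theorem 6.1(c) |

## 2 Related Work

**Offline safe RL:** Le et al. (2019) evaluate each Lagrangian best response and need completeness for the evaluation operators. Hong et al. (2024), Wei et al. (2024) and Ko et al. (2025) assume all-policy value realizability and a class of importance weights. Ko et al. also show that realizing only the optimal Lagrangian values leaves spurious saddle points in their formulation. Chemingui et al. (2025) avoid cost evaluation through an oracle with unbiased Lagrangian values, which a misspecified critic does not supply.

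We use neither policy values nor a weight class. In exchange we assume completeness for the optimality operator and all-policy coverage. Even without constraints, single-policy coverage is insufficient under optimal-value realizability and completeness (Liu et al., 2026).

**Acting on an approximate critic:** The linear loss of greedy policies is classical (Singh and Yee, 1994; Xie and Jiang, 2020). The closest technique is that of Golowich and Moitra (2024). They differentiate a smoothed Bellman backup and obtain a square-root dependence on Bellman error for unconstrained linear RL under partial coverage. Our square root is caused by the constraints and persists under full coverage.

**Memory in constrained control:** Barrett and Narayanan (2008) compute optimal values for all prices, and Roijers et al. (2021) discuss the difficulty of then realizing a chosen value vector. Carrara et al. (2019) carry a budget as memory and learn a cost critic. Calvo-Fullana et al. (2024) carry a multiplier and update it from observed costs to meet long-run average constraints. Randomizing between two Lagrangian-optimal policies for one constraint goes back to Beutler and Ross (1985), with a known model. We borrow these ideas. The new difficulty is to keep a promised value with only an inexact scalar critic.

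## 3 Preliminaries

### 3.1 Constrained Markov Decision Process

A CMDP has a finite but arbitrarily large state space, finite action sets, a kernel $P$, an initial state $s_0$ and a discount $\gamma$. The reward is $R(s,a)\in[0,1]$ and the costs are $C_1(s,a),\dots,C_m(s,a)\in[-1,1]$. Put
$$H=1/(1-\gamma),\qquad d=m+1,\qquad u=(R,-C_1,\dots,-C_m).$$

Policies may be randomized and history dependent. A policy is *stationary* if its action law depends only on the current state. Let $\mathbb E_\pi$ denote expectation under the normalized discounted occupancy $d^\pi$. Every function $h$ of the state satisfies
$$\mathbb E_\pi[h(s)-\gamma Ph(s,a)]=(1-\gamma)h(s_0).\tag{1}$$

Write $J(\pi)=\mathbb E_\pi u=(J_r,-J_{c_1},\dots,-J_{c_m})$. We assume that some policy has all $J_{c_i}\le0$, and let $J_r^*$ be the best reward among such policies. A stationary policy attains it (Altman, 1999). The error of a policy is
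$$\operatorname{err}(\pi)=\max\{0,\ J_r^*-J_r(\pi),\ J_{c_1}(\pi),\dots,J_{c_m}(\pi)\}.$$
Inequalities between vectors are coordinatewise.

### 3.2 Function Approximation

A *price* is a vector $\theta$ in the simplex $\Delta\subset\mathbb R^d$. We also use $\Theta=\{\theta\ge0:\|\theta\|_1\le2\}$.

Let $\mathcal C$ be the set of support functions $h(\theta)=\max_{x\in K}\theta\cdot x$ of nonempty compact convex sets $K\subseteq[-1,1]^d$. These functions are convex, positively homogeneous and $1$-Lipschitz in $\ell_1$. The set $\mathcal C$ is closed under finite maxima and convex combinations.

A *Lagrangian critic* is a function $f(s,a,\theta)$ with $f(s,a,\cdot)/H\in\mathcal C$ for all $(s,a)$. The optimal action value $Q^*(s,a,\theta)$ for the reward $\theta\cdot u$ is one. Define
$$\mathcal Tf(s,a,\theta)=\theta\cdot u(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\max_{a'}f(s',a',\theta),\qquad \|f\|=\max_{s,a,\ \theta\in\Delta}|f(s,a,\theta)|.$$

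**Assumption 3.1 (Approximate realizability and completeness).** We are given finite classes $\mathcal F,\mathcal F^+$ of Lagrangian critics and $\epsilon\in(0,1]$ with
$$\min_{f\in\mathcal F}\|f-\mathcal Tf\|\le\epsilon,\qquad \max_{f\in\mathcal F}\min_{f^+\in\mathcal F^+}\|f^+-\mathcal Tf\|\le\epsilon.$$

Here $\epsilon$ is an unsquared residual, on the scale of $\sqrt{\epsilon_1}$ in Wei et al. (2024).

*Remark 3.2.* Suppose instead that an ordinary finite class $\mathcal F_0$ uniformly $\epsilon$-approximates each $Q^*(\cdot,\cdot,\theta)$ and is $\epsilon$-closed under the optimality operator at each price. For $j=1,2$, consider the Lagrangian critics whose slices at all prices lie within $j\epsilon$ of $\mathcal F_0$. The first set contains $Q^*$, and $\mathcal T$ maps it into the second. From each set keep one critic for each pattern of nearest elements of $\mathcal F_0$ on an $(\epsilon/H)$-net of $\Delta$. This gives Assumption 3.1 with $8\epsilon$ and with class sizes independent of the number of states. So the upper bounds in Table 1 also hold in this case.

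### 3.3 Offline RL

The dataset $\mathcal D$ contains $N$ i.i.d. tuples $(s,a,u(s,a),s')$, where $(s,a)\sim\mu$ and $s'\sim P(\cdot|s,a)$.

**Assumption 3.3 ($\ell_2$ concentrability).** For a known $C$, every policy satisfies $\|d^\pi/\mu\|_{2,\mu}\le C$.

For a confidence level $\delta$, put
$$L=\log\frac{3|\mathcal F||\mathcal F^+|}{\delta},\qquad \epsilon_N=H\sqrt{2L/N},\qquad \epsilon_{stat}=4C\epsilon_N .$$

## 4 Actor-Critic with a Lagrangian Critic

Costs are derivatives of the Lagrangian value in the price, so we train the critic on difference quotients. For an ordered pair $p=(\theta,\theta')$ of distinct points of $\Theta$, let $|p|=\|\theta-\theta'\|_1$ and $\partial_ph=(h(\theta)-h(\theta'))/|p|$. For $f\in\mathcal F$ and $f^+\in\mathcal F^+$, define the weight
$$b(s,a)=\max_p\big\{\partial_p(f-f^+)(s,a,\cdot)-8\epsilon/|p|\big\}_+\in[0,2H].$$
The maximum is attained, since only pairs with $|p|\ge4\epsilon/H$ can contribute. Let $p(s,a)$ be a maximizer, and let $\operatorname{td}_f(\theta)=f(s,a,\theta)-\theta\cdot u-\gamma\max_{a'}f(s',a',\theta)$. The critic is
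$$\hat f\in\arg\min_{f\in\mathcal F}\max_{f^+\in\mathcal F^+}\mathcal E_{\mathcal D}(f,f^+),\qquad \mathcal E_{\mathcal D}(f,f^+)=\mathbb E_{\mathcal D}\Big[b\Big(\partial_p\operatorname{td}_f-\frac{4\epsilon}{|p|}-\frac b2\Big)\Big].\tag{2}$$
This is a weighted average Bellman error, as in WSAC, but its weights come from the critic classes. Ignoring small disagreements follows Amortila et al. (2024).

From now on write
$$v(s,\theta)=\max_a\hat f(s,a,\theta),\qquad e=\hat f-\mathcal T\hat f,\qquad A=v-\hat f\ge0,\qquad g=v(s_0,\cdot)/H.$$
A subscript $\theta$ denotes the slice at that price.

**Lemma 1.** *Under Assumptions 3.1 and 3.3, with probability at least $1-\delta$ there is a function $b\ge0$ with $\mathbb E_\pi b\le\epsilon_{stat}$ for every policy, such that*
$$|e(s,a,\theta)-e(s,a,\theta')|\le12\epsilon+b(s,a)\|\theta-\theta'\|_1\quad\text{for all }s,a\text{ and }\theta,\theta'\in\Theta.\tag{3}$$

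Taking $\theta'=0$ gives $\mathbb E_\pi|e_\theta|\le\eta:=12\epsilon+\epsilon_{stat}$ for $\theta\in\Delta$. Applying (1) to $v_\theta$ gives the usual telescoping identity
$$\theta\cdot J(\pi)=g(\theta)-\mathbb E_\pi A_\theta-\mathbb E_\pi e_\theta.\tag{4}$$
In particular, the greedy policy for a fixed price is $2\eta$-optimal at that price.

Call $x\in\mathbb R^d$ a *target* if $\theta\cdot x\le g(\theta)$ for all $\theta\in\Delta$. By (4), every vector below some $J(\pi)-\eta\mathbf 1$ is a target. Let $\hat x=(\hat x_0,-\eta,\dots,-\eta)$ be the target of this form with the largest first coordinate. Then $\hat x_0\ge J_r^*-\eta$, so for $\Gamma\ge0$,
$$J(\pi)\ge\hat x-\Gamma\mathbf 1\quad\Longrightarrow\quad\operatorname{err}(\pi)\le\Gamma+\eta.\tag{5}$$
It remains to reach a given target.

**Why is a target hard to reach?** The gradient of $v(s,\cdot)$ predicts the future value vector, but a small uniform error does not control gradients. The average gradient over a window of width $\tau$ has error of order $\epsilon/\tau$. It is also linear in the critic, so it passes through unknown transitions. However, averaging gives up value of order $\tau$, and each action changes the function being averaged. Choosing a new window after every action can incur this loss $H$ times.

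**Paying for the window once.** We show that the drift caused by a greedy action is offset by a decrease in the critic's curvature. This works for all prices inside an ellipsoid attached to the window. For a price outside the ellipsoid, either restarting is profitable, or the current promise is nearly optimal at that price too. In the second case the ellipsoid can be enlarged cheaply, and it can be enlarged only logarithmically many times in a row.

## 5 Theoretical Analysis of the Actor

### 5.1 Main Algorithm

Fix $\tau\in(0,1]$ and set
$$n=\lceil4d\log_2(2/\tau)\rceil,\quad\alpha=\frac\tau n,\quad\beta=\frac1{4n},\quad\kappa=\frac{8\tau}{\beta^2},\quad\sigma=\frac{\alpha}{8d\kappa}=\frac1{1024\,dn^3}.$$
For prices $\theta^1,\dots,\theta^k$ with $k\ge1$, let $\Sigma_j=\tau^2I+\sum_{i\le j}\theta^i\theta^{i\top}$. The list is *admissible* if $\|\theta^j\|_{\Sigma_{j-1}^{-1}}\ge1$ for all $j\ge2$. We identify it with the matrix $G=[\tau I,\theta^1,\dots,\theta^k]$, whose columns are denoted $G_j$, and put $\Sigma=GG^\top$.

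**Definition 5.1 (Modes and promises).** A *mode* is a triple $\omega=(G,\zeta,\vartheta)$, where $G$ is admissible, $\zeta\in\mathbb R^{d+k}$ satisfies $\|\zeta-\beta\mathbf 1\|_2\le\beta/2$, and $\vartheta\in\Delta$. Its *center* is $\lambda=\vartheta+G\zeta$. With $\xi$ uniform on the unit sphere of $\mathbb R^d$, define
$$X[h]=\frac d\sigma\,\Sigma^{-1/2}\,\mathbb E\big[h(\lambda+\sigma\Sigma^{1/2}\xi)\,\xi\big],\qquad \Psi[h]=\frac d\sigma\,\mathbb E\big[h(\lambda+\sigma\Sigma^{1/2}\xi)-h(\lambda)\big].$$
The *promise* of $\omega$ is the vector
$$\Phi_\omega[h]=X[h]-\Big(\sum_j\zeta_j\big(h(G_j)-G_j\cdot X[h]\big)+2\Psi[h]+\kappa\|\zeta-\beta\mathbf 1\|_2^2+\alpha(n-k)\Big)\mathbf 1.\tag{6}$$

Here $X[h]$ is an averaged gradient, written as in Flaxman et al. (2005), and $\Psi[h]$ measures curvature. The next lemma is the core of the paper. It says that choosing an action loses none of the promise.

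**Lemma 2.**

*(a) Let $h\in\mathcal C$ and suppose $\theta\cdot x\le h(\theta)$ on $\Delta$. Some finitely supported random mode $\omega$ satisfies $\mathbb E\,\Phi_\omega[h]\ge x-2\tau\mathbf 1$.*

*(b) Let $h=\max_ah_a$ for finitely many $h_a\in\mathcal C$. For every mode $\omega$, some finitely supported random pair $(a,\omega')$ satisfies $\mathbb E\,\Phi_{\omega'}[h_a]\ge\Phi_\omega[h]$.*

**Algorithm 1: Promise-keeping actor-critic**

1. Fit $\hat f$ by (2), and choose a target $x$, by default $\hat x$.
2. Draw $\omega_0$ from Lemma 2(a), with $h=g$.
3. At each time $t$, observe $s_t$. Draw $(a_t,\omega_{t+1})$ from Lemma 2(b), with $\omega=\omega_t$ and $h_a=\hat f(s_t,a,\cdot)/H$. Play $a_t$.

### 5.2 Theoretical Guarantees

**Theorem 5.2 (Main Theorem).** *Let Assumptions 3.1 and 3.3 hold. Put $\Lambda=\log_2(2/\epsilon)$ and $\tau=\min\{1,d^{5/2}\Lambda^{3/2}\sqrt\epsilon\}$. With probability at least $1-\delta$, for every target $x$ the policy $\hat\pi$ of Algorithm 1 satisfies*
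$$J(\hat\pi)\ge x-O\big(m^{5/2}\Lambda^{3/2}\sqrt\epsilon+m^{3/2}\Lambda^{1/2}\epsilon_{stat}\big)\mathbf 1,$$
*where the hidden constant is absolute. For $x=\hat x$, $\operatorname{err}(\hat\pi)$ is bounded by the same $O(\cdot)$ expression.*

*Remark 5.3.* One critic serves all cost thresholds. If the costs of a reference policy are known, use $-J_{c_i}(\pi_{\rm ref})-\eta$ as the cost coordinates of $\hat x$. Up to the error above, the output is then as safe as the reference and earns as much as every policy that is at least as safe.

### 5.3 A Stationary Actor for One Constraint

Let $m=1$ and $\ell=\sqrt\epsilon\,H^{-1/4}$. For $z\in[0,1]$, put $\theta(z)=(1-z,z)$ and $\psi(z)=g(\theta(z))-\theta(z)\cdot x$.

Choose $z^*\in[0,1-\ell]$ with $\psi(z^*+\ell)=\psi(z^*)$. If no such point exists, $\psi(z+\ell)-\psi(z)$ has constant sign. Take $z^*=0$ if that sign is positive and $z^*=1-\ell$ otherwise. Set $\theta=\theta(z^*)$ and $\theta'=\theta(z^*+\ell)$.

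At state $s$, let $a$ and $a'$ be greedy for $\theta$ and $\theta'$. The *equalizing actor* plays $a$ with probability
$$\frac{A_\theta(s,a')}{A_\theta(s,a')+A_{\theta'}(s,a)}$$
and $a'$ otherwise, where $0/0=1$. Its expected gaps $A_\theta$ and $A_{\theta'}$ agree at every state.

**Theorem 5.4.** *Let $m=1$, and let Assumptions 3.1 and 3.3 hold. With probability at least $1-\delta$, for every target $x$ the equalizing actor $\pi$ satisfies*
$$J(\pi)\ge x-\big(28H^{1/4}\sqrt\epsilon+3\epsilon_{stat}\big)\mathbf 1.$$
*For $x=\hat x$, it has $\operatorname{err}(\pi)\le40H^{1/4}\sqrt\epsilon+4\epsilon_{stat}$.*

## 6 Lower Bounds

**Theorem 6.1.** *Let $\gamma\ge1/2$ and let $N$ be arbitrary. In each case below there is a finite family of feasible CMDPs satisfying Assumption 3.1 with a common class $\mathcal F=\mathcal F^+$ of size one. The distribution $\mu$ is the occupancy of a behavior policy, and Assumption 3.3 holds with $C$ depending only on $m$ and $\gamma$. For an absolute constant $c>0$:*

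*(a) If $m\epsilon\le1$, every learner has $\mathbb E\operatorname{err}(\hat\pi)\ge c\sqrt{m\epsilon}$ on some member.*

*(b) If $m=1$ and $\epsilon\le H^{-1/2}$, every learner with stationary output has $\mathbb E\operatorname{err}(\hat\pi)\ge cH^{1/4}\sqrt\epsilon$ on some member.*

*(c) If $m\ge2$, every learner with stationary output has $\mathbb E\operatorname{err}(\hat\pi)\ge c$ on some member, although the given critic equals $Q^*$.*

*Remark 6.2.* In these families an optimal policy for every price is known without data, so the difficulty comes entirely from the constraints. The constructions use i.i.d. transitions and a number of states that grows with $N$.

## 7 Conclusion

For any fixed number of constraints, a Lagrangian critic with Bellman error $\epsilon$ supports accuracy $\tilde\Theta(\sqrt\epsilon)$, uniformly in the horizon. A stationary actor pays a further factor $H^{1/4}$ with one constraint and fails with two. The results are information-theoretic, and we do not claim that (2) or the steps of Algorithm 1 can be computed efficiently. The optimal power of $m$ and the necessity of the logarithm remain open.

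# Supplementary Material

## A Auxiliary Lemmas

**Lemma 3 (Geometry of modes).** *Every mode has the following properties.*

1. *$k\le n$.*
2. *$\|Gc\|_{\Sigma^{-1}}\le\|c\|_2$ for all $c$. Each vector $\Sigma^{1/2}\xi$ equals $Gc$ for some $c$ with $\|c\|_2=\|\xi\|_2$.*
3. *If $\|c\|_2\le1$, then $\zeta+\sigma c$ is nonnegative and has sum at most $1$. Hence the ellipsoid $\{\lambda+\sigma\Sigma^{1/2}\xi:\|\xi\|_2\le1\}$ lies in $\Theta$.*
4. *For Lipschitz $h$, $X[h]$ is the average of $\nabla h$ over this ellipsoid. If $h$ is the support function of $K$, then $X[h]\in K$ and every term in the bracket of (6) is nonnegative.*
5. *If $h\ge0$ and $h(\lambda)=0$, then $|y\cdot X[h]|\le\|y\|_{\Sigma^{-1}}\Psi[h]$ for every $y$.*

*Proof.* (1) We use the determinant argument of Abbasi-Yadkori et al. (2011). Each price after the first at least doubles $\det\Sigma_j$, and $\operatorname{tr}\Sigma\le d\tau^2+k$. With $r=k/d$, this gives $2^{k-1}\le(1+r/\tau^2)^d$. If $r\ge4$, then $2^r\le4r/\tau^2\le4\cdot2^{r/2}/\tau^2$, so $r\le4\log_2(2/\tau)$. The same bound holds if $r<4$.

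(2) The matrix $G^\top\Sigma^{-1}G$ is an orthogonal projection. For the second claim take $c=G^\top\Sigma^{-1/2}\xi$.

(3) Since $\sigma\le\beta/2$, the entries lie in $[0,2\beta]$, and there are at most $2n$ of them. Each column of $G$ is nonnegative with $\ell_1$ norm at most $1$.

(4) The first claim is the divergence theorem. The gradient of a support function lies in $K$ almost everywhere, and $\Psi[h]\ge0$ by convexity.

(5) Use $|y^\top\Sigma^{-1/2}\xi|\le\|y\|_{\Sigma^{-1}}$ inside the expectation. ∎

The lower bounds share one reduction, based on the hidden-partition idea of Foster et al. (2022). A *core* is a finite CMDP with rewards in $[-2,2]$, costs in $[-1,1]$, and $k\ge2$ initial distributions $\nu_0,\dots,\nu_{k-1}$, from each of which it is feasible. Let $g_i(\theta)=\max_\pi\theta\cdot J(\pi)$ and $\operatorname{err}_i$ refer to the start $\nu_i$.

**Lemma 4 (Hiding the initial distribution).** *Let $\gamma\ge1/2$, $\eta_0>0$, and $|g_i-g_0|\le\epsilon$ on $\Delta$ for all $i$. For every $N$ there is a finite family of feasible CMDPs and one Lagrangian critic $f$ with $\|f-\mathcal Tf\|\le\epsilon$ in each member. The data come from a behavior policy, with $C$ independent of $N$. Moreover:*

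*(a) If $\max_i\operatorname{err}_i\ge\eta_0$ for every core policy, then every learner has expected error at least $\eta_0/50$ on some member.*

*(b) If $\max_i\operatorname{err}_i\ge\eta_0$ for every stationary core policy, then every learner with stationary output has expected error at least $\eta_0/(50k)$ on some member.*

*Proof.* **Construction.** Replace the core rewards by $3/4+R/8\in[1/2,1]$ and divide its costs by $8$. Add an initial state $s_0$, an absorbing sink with reward $0$ and all costs $1$, and $kB$ *relay* states with one action each. At $s_0$ and at the relays, the reward is $3/4$ and the costs are $0$.

An instance consists of $i^*\in\mathbb Z_k$ and a bijection that assigns each relay a hidden label and index in $\mathbb Z_k\times[B]$. The actions at $s_0$ are the elements of $\mathbb Z_k$.

- Action $0$ leads to a uniform relay with label $i^*$.
- Action $j\ne0$ leads to the sink with probability $1/2$, and otherwise to a uniform relay with label $i^*+j$.
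- A relay with label $i$ stays in place with probability $\gamma$, and otherwise enters the core according to $\nu_i$.

The behavior policy gives action $0$ probability $1/(2k-1)$ and each other action at $s_0$ probability $2/(2k-1)$. It is uniform in the core. All labels are then equally likely, so $\mu$ does not depend on the instance. Every policy's occupancy is uniform over relays with the same label. Thus $d^\pi/\mu$ is at most the reciprocal of the smallest positive mass of $\mu$ in the model with $B=1$.

**The critic.** Let $f$ be the optimal Lagrangian value in the model where every $\nu_i$ is replaced by $\nu_0$. It takes the same value on all relays and does not depend on the instance. Its residual has absolute value $\gamma|g_i-g_0|/8$ at a relay with label $i$, and is zero elsewhere.

**Reduction to the core.** After action $0$, rewards are at least $1/2$ and costs are at most $1/8$. After any other action, expected rewards are at most $1/2$ and expected costs are at least $7/16$. Switching to action $0$ therefore cannot increase the error, and it preserves stationarity. So assume that the output takes action $0$.

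The time $T$ of entry into the core satisfies $\bar\gamma:=\mathbb E\gamma^T=\gamma^2/(1+\gamma)\ge1/6$. The output's value vector is $(3/4,0,\dots,0)+(\bar\gamma/8)J'$, where $J'$ is the value from $\nu_{i^*}$ of an induced core policy. This induced policy draws the visited relay, draws $T$ with weights $\gamma^t\Pr(T=t)/\bar\gamma$, and continues the output policy from that history.

**Indistinguishability.** Choose the bijection uniformly at random. Each data tuple mentions at most one relay, and a test trajectory visits one. Assign these $N+1$ objects independent uniform indices. With probability at least $1-(N+1)^2/B$ the indices are distinct.

On this event, the observed relay names are a uniform sequence of distinct names, independent of their labels. A tuple starting at $s_0$ reveals no label. Tuples starting elsewhere have a law that does not depend on $i^*$. Hence, as $B\to\infty$, the joint laws of $\mathcal D$ and the test relay's name, for the different $i^*$, are within $o(1)$ of a common law in total variation.

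For (a), averaging the induced policy over this common law gives one core policy that does not depend on $i^*$. The error is convex in the value vector. By Jensen's inequality, some $i^*$ has expected error at least $\eta_0/48-o(1)$.

For (b), the induced policy is the restriction of the output to the core. Under the common law, its expected errors $\operatorname{err}_i$ sum to at least $\eta_0$. So some $i^*$ has expected error at least $\eta_0/(48k)-o(1)$.

In both cases, take $B$ large and fix a bijection whose expected error is at least the average. ∎

## B Missing Proofs

### B.1 Proof of Lemma 1

Fix $(f,f^+)$ and condition on the observed state-action pairs. The variables $\partial_p\operatorname{td}_f$ are independent, have means $\partial_p(f-\mathcal Tf)$, and lie in intervals of length $2H$. By Hoeffding's inequality, with probability at least $1-2\exp(-L)$,
$$\big|\mathbb E_{\mathcal D}\big[b\,(\partial_p\operatorname{td}_f-\partial_p(f-\mathcal Tf))\big]\big|\le\epsilon_N\|b\|_{2,\mathcal D}.$$
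Since $b^2\le4H^2$, the multiplicative Chernoff bound gives, with probability at least $1-\exp(-L)$,
$$\|b\|_{2,\mu}^2\le\max\{2\|b\|_{2,\mathcal D}^2,\ 16\epsilon_N^2\}.$$
With probability at least $1-\delta$, both inequalities hold for all pairs.

If $\|f-\mathcal Tf\|\le\epsilon$, homogeneity gives $\partial_p(f-\mathcal Tf)\le4\epsilon/|p|$. Then, for every $f^+$,
$$\mathcal E_{\mathcal D}(f,f^+)\le\epsilon_N\|b\|_{2,\mathcal D}-\tfrac12\|b\|_{2,\mathcal D}^2\le\epsilon_N^2/2.$$
The minimizer $\hat f$ therefore also has $\max_{f^+}\mathcal E_{\mathcal D}(\hat f,f^+)\le\epsilon_N^2/2$.

Take $f^+$ within $\epsilon$ of $\mathcal T\hat f$, and let $b$ be the weight of $(\hat f,f^+)$. Wherever $b>0$, the maximizing pair satisfies $\partial_pe\ge b+4\epsilon/|p|$. Thus
$$\tfrac12\|b\|_{2,\mathcal D}^2-\epsilon_N\|b\|_{2,\mathcal D}\le\epsilon_N^2/2.$$
It follows that $\|b\|_{2,\mathcal D}\le(1+\sqrt2)\epsilon_N$ and $\|b\|_{2,\mu}\le4\epsilon_N$. Cauchy–Schwarz gives $\mathbb E_\pi b\le\epsilon_{stat}$.

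Finally, every ordered pair satisfies $\partial_pe\le\partial_p(\hat f-f^+)+4\epsilon/|p|\le b+12\epsilon/|p|$, which is (3). ∎

### B.2 Proof of Lemma 2

Let $h$ be the support function of $K$, and fix $\theta\in\Delta$. The *deficit* of a mode is $D(\omega)=h(\theta)-\theta\cdot\Phi_\omega[h]$. A mode *covers* $\theta$ if $\|\theta\|_{\Sigma^{-1}}\le1$. In that case Lemma 3(2,3) gives
$$\|\theta+G\zeta\|_{\Sigma^{-1}}\le2.\tag{7}$$

**Step 1: a center with small curvature.** Let $G$ be an admissible list of length $k$ that contains $\theta$. For $\zeta\ge0$ define
$$\varphi_G(\zeta)=h(\theta)+\sum_j\zeta_jh(G_j)-h(\theta+G\zeta)+\kappa\|\zeta-\beta\mathbf 1\|_2^2 .$$
We claim that if $\min\varphi_G\le2\tau$, then some mode with list $G$ covers $\theta$ and has
$$D\le\min\varphi_G+\alpha/2+\alpha(n-k).\tag{8}$$

By subadditivity of $h$, $\varphi_G(\zeta)\ge\kappa\|\zeta-\beta\mathbf 1\|_2^2$. So a minimizer $\zeta$ exists and lies within $\sqrt{2\tau/\kappa}=\beta/2$ of $\beta\mathbf 1$. Hence $(G,\zeta,\theta)$ is a mode. It covers $\theta$ because $\theta$ is a column of $G$.

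For a unit vector $c$, both $\zeta\pm\sigma c$ are nonnegative, so $\varphi_G(\zeta+\sigma c)+\varphi_G(\zeta-\sigma c)\ge2\varphi_G(\zeta)$. With $\lambda=\theta+G\zeta$, this reads
$$h(\lambda+\sigma Gc)+h(\lambda-\sigma Gc)-2h(\lambda)\le2\kappa\sigma^2.$$
By Lemma 3(2) and the symmetry of $\xi$, we get $\Psi[h]\le d\kappa\sigma=\alpha/8$.

Choose $y\in K$ with $\lambda\cdot y=h(\lambda)$. The function $h-\langle\cdot,y\rangle$ is nonnegative and vanishes at $\lambda$. Lemma 3(5) and (7) give $h(\lambda)-\lambda\cdot X[h]\le2\Psi[h]$. Expanding (6),
$$D=\varphi_G(\zeta)+\big(h(\lambda)-\lambda\cdot X[h]\big)+2\Psi[h]+\alpha(n-k),$$
which proves (8).

**Step 2: restarting.** For $y\in K$, put $h_y=h-\langle\cdot,y\rangle\ge0$. Since $h(\theta+G\zeta)\ge(\theta+G\zeta)\cdot y$,
$$\varphi_G(\zeta)\le h_y(\theta)+\sum_j\zeta_jh_y(G_j)+\kappa\|\zeta-\beta\mathbf 1\|_2^2.\tag{9}$$
Take $G=[\tau I,\theta]$, $\zeta=\beta\mathbf 1$, and $y$ with $h_y(\theta)=0$. Then (9) gives $\min\varphi_G\le2\beta d\tau\le\tau$. By (8), some mode covers $\theta$ and has $D\le2\tau$.

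**Step 3: enlarging.** We claim that every mode $\omega=(G,\zeta,\vartheta)$ can be replaced by one that covers $\theta$ and has no larger deficit. This is immediate if $\omega$ covers $\theta$, and it follows from Step 2 if $D(\omega)>2\tau$.

In the remaining case, $G'=[G,\theta]$ is admissible, so $k+1\le n$. Let $y=X[h]\in K$, computed in mode $\omega$. Then
$$D(\omega)=h_y(\theta)+\sum_j\zeta_jh_y(G_j)+2\Psi[h]+\kappa\|\zeta-\beta\mathbf 1\|_2^2+\alpha(n-k).$$
All terms are nonnegative, so $\beta h_y(\theta)\le2\tau\beta=\alpha/2$. Applying (9) to $G'$ with the weights $(\zeta,\beta)$ gives
$$\min\varphi_{G'}\le D(\omega)-\alpha(n-k)+\alpha/2\le2\tau.$$
By (8), some covering mode with list $G'$ has deficit at most
$$D(\omega)-\alpha(n-k)+\alpha+\alpha(n-k-1)=D(\omega).$$

**Step 4: acting.** Let $h=\max_ah_a$. Let $\omega'=(G,\zeta,\vartheta)$ cover $\theta$, and choose $a$ with $h_a(\lambda)=h(\lambda)$ at its center. Then $w=h-h_a$ is nonnegative and vanishes at $\lambda$. By Lemma 3(5) and (7),
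$$\theta\cdot\big(\Phi_{\omega'}[h]-\Phi_{\omega'}[h_a]\big)=(\theta+G\zeta)\cdot X[w]-\sum_j\zeta_jw(G_j)-2\Psi[w]\le0.$$

**Step 5: all prices at once.** Suppose $Y\subset\mathbb R^d$ is compact and $\max_{y\in Y}\theta\cdot y\ge\theta\cdot y_0$ for every $\theta\in\Delta$. By the minimax theorem, some finite convex combination of points of $Y$ dominates $y_0$. The modes form a compact set, and $\Phi_\omega[h]$ is continuous in $\omega$.

For (a), apply this with $Y=\{\Phi_\omega[h]\}_\omega$ and $y_0=x-2\tau\mathbf 1$, using Step 2. For (b), apply it with $Y=\{\Phi_{\omega'}[h_a]\}_{a,\omega'}$ and $y_0=\Phi_\omega[h]$, using Steps 3 and 4. ∎

### B.3 Proof of Theorem 5.2

Work on the event of Lemma 1. Targets satisfy $x\le\mathbf 1$ and policies satisfy $J\ge-\mathbf 1$, so the claim is trivial if $\tau=1$. Assume $\tau<1$.

Write $\Phi_\omega[h]=\Phi^0_\omega[h]-c_\omega\mathbf 1$, where $\Phi^0_\omega$ is linear and $c_\omega\ge0$. The map $\Phi^0_\omega$ sends the function $\theta\mapsto\theta\cdot u$ to $u$. Since $\hat f/H=(1-\gamma)(\theta\cdot u+e)+\gamma Pv/H$,
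$$\Phi_\omega[\hat f(s,a,\cdot)/H]\le(1-\gamma)\big(u(s,a)+\Phi^0_\omega[e(s,a,\cdot)]\big)+\gamma\,\mathbb E_{s'}\Phi_\omega[v(s',\cdot)/H].$$

Put $y_t=\Phi_{\omega_t}[v(s_t,\cdot)/H]$ and $\bar e(s,a)=\max_\omega\|\Phi^0_\omega[e(s,a,\cdot)]\|_\infty$. The mode $\omega_{t+1}$ is drawn before $s_{t+1}$. So Lemma 2(b) gives
$$\mathbb Ey_t\le(1-\gamma)\,\mathbb E\big[u(s_t,a_t)+\bar e(s_t,a_t)\mathbf 1\big]+\gamma\,\mathbb Ey_{t+1}.$$
The $y_t$ are bounded. Iterating this inequality and using Lemma 2(a),
$$J(\hat\pi)\ge x-\big(2\tau+\mathbb E_{\hat\pi}\bar e\big)\mathbf 1.\tag{10}$$

It remains to bound $\bar e$. Fix $(s,a)$ and a mode, and let $\tilde e(\theta)=\min_{\theta'\in\Theta}\{e(\theta')+b\|\theta-\theta'\|_1\}$. This function is $b$-Lipschitz in $\ell_1$, and (3) gives $0\le e-\tilde e\le12\epsilon$ on $\Theta$. Apply Lemma 3(4) to $\tilde e$ and the definition of $X$ to $e-\tilde e$. Since $\Sigma\succeq\tau^2I$,
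$$\|X[e]\|_\infty\le b+\frac{12d\epsilon}{\sigma\tau}.$$
For a unit vector $c$ we have $\|Gc\|_1\le\sqrt{2n}$. So (3) also gives
$$|e(G_j)|\le12\epsilon+b,\qquad|\Psi[e]|\le\frac{12d\epsilon}\sigma+d\sqrt{2n}\,b.$$
Using $\sum_j\zeta_j\le1$ and $\|G_j\|_1\le1$, we conclude that
$$\bar e=O\big(d\sqrt n\,b+d^2n^3\epsilon/\tau\big).$$

Finally, $\tau\ge\epsilon$ implies $n\le5d\Lambda$, so $d^2n^3\epsilon/\tau=O(\tau)$. Substituting into (10) and using $\mathbb E_{\hat\pi}b\le\epsilon_{stat}$ proves the first claim. The second follows from (5). ∎

### B.4 Proof of Theorem 5.4

Work on the event of Lemma 1. The claim is trivial unless $\epsilon_{stat}\le1$ and $\epsilon\sqrt H\le1$, so assume both. Then $\epsilon\le\ell$. Let $D=\mathbb E_\pi A_\theta=\mathbb E_\pi A_{\theta'}$.

**The common gap is small.** Put $q=\hat f_\theta-\hat f_{\theta'}$ and $h=v_\theta-v_{\theta'}$. Both are bounded by $2\ell H$ in absolute value, and $h-q=A_\theta-A_{\theta'}$. By equalization, $h(s)$ is the mean of $q(s,\cdot)$ under $\pi$. At each action played, one of the two gaps is zero. Therefore
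$$(2D)^2=(\mathbb E_\pi|q-h|)^2\le\mathbb E_\pi[q^2-h^2].$$
By (1) and Jensen's inequality, $\mathbb E_\pi h^2\ge\mathbb E_\pi[\gamma P(h^2)]\ge\mathbb E_\pi(\gamma Ph)^2$. Also,
$$q-\gamma Ph=(\theta-\theta')\cdot u+e_\theta-e_{\theta'}.$$
By (3), the mean absolute value of this difference is at most $2\ell+12\epsilon+2\ell\epsilon_{stat}\le16\ell$. Hence
$$4D^2\le\mathbb E_\pi[q^2-(\gamma Ph)^2]\le4\ell H\cdot16\ell,\qquad\text{so}\qquad D\le4\ell\sqrt H.$$

**Both objectives are met.** The function $y(z)=\theta(z)\cdot(J(\pi)-x)$ is affine. At $z\in\{z^*,z^*+\ell\}$, identity (4) and $\psi\ge0$ give
$$y(z)=\psi(z)-D-\mathbb E_\pi e_{\theta(z)}\ge-D-\eta.$$
The term $D$ cancels when these two equalities are subtracted. By (3), the slope of $y$ is within $12\epsilon/\ell+2\epsilon_{stat}$ of $S=(\psi(z^*+\ell)-\psi(z^*))/\ell$.

By the choice of $z^*$, some $z_0\in\{z^*,z^*+\ell\}$ satisfies $S\cdot(z-z_0)\ge0$ on $[0,1]$. Thus, for all $z\in[0,1]$,
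$$y(z)\ge-4\ell\sqrt H-\eta-12\epsilon/\ell-2\epsilon_{stat}\ge-28H^{1/4}\sqrt\epsilon-3\epsilon_{stat}.$$
Taking $z=0$ and $z=1$ proves the first claim, and (5) gives the second. ∎

### B.5 Proof of Theorem 6.1

We give three cores for Lemma 4. In each, the transitions do not depend on $\epsilon$, and the average of the $\nu_i$ is bounded below on its support independently of $\epsilon$. So the resulting $C$ depends only on $m$ and $\gamma$.

**(a) The cube.** Let $\rho=\sqrt{m\epsilon}\le1$. The states $z\in\{\pm1\}^m$ are absorbing, the actions are $a\in\{\pm1\}^m$, and
$$C_i(z,a)=a_i,\qquad R(z,a)=\frac1m\sum_{i=1}^ma_i(1+\rho z_i).$$
Let $\nu_0$ be uniform, and let $\nu_i(z)=(1+\rho z_i)\nu_0(z)$ for $1\le i\le m$. The action $a=-\mathbf 1$ is always feasible.

The optimal value at $z$ for the price $(\theta_0,\dots,\theta_m)$ is $\sum_j|\theta_0(1+\rho z_j)/m-\theta_j|$. Passing from $\nu_0$ to $\nu_i$ moves mass $\rho/2$ between the two values of $z_i$. Flipping $z_i$ changes the sum by at most $2\rho/m$. Hence $|g_i-g_0|\le\rho^2/m=\epsilon$.

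For any policy, let $\bar a(z)$ be its normalized discounted mean action from $z$. Its $i$-th cost from $\nu_i$ is $\mathbb E_{\nu_0}[(1+\rho z_i)\bar a_i(z)]$. Its reward from $\nu_0$ is exactly the average of these $m$ costs.

If all its errors are at most $\eta_0$, that reward is therefore at most $\eta_0$. But $a=z$ is feasible from $\nu_0$ and earns $\rho$. So $\rho-\eta_0\le\eta_0$, and Lemma 4(a) gives expected error at least $\sqrt{m\epsilon}/100$.

**(b) The path.** For $H<240^2$ the claim follows from (a), so assume $H\ge240^2$. Let $M=\lceil\sqrt{6H}\rceil\le4\sqrt H$ and $\rho=\sqrt{\epsilon H/M}\le1$. The states are $0,\dots,M+1$.

- At an interior state, the action $a\in\{\pm1\}$ moves by $a$, with cost $a$ and reward $a-\rho$.
- State $0$ is absorbing with reward and cost $-1$.
- State $M+1$ is absorbing with reward and cost $1$.

The two initial distributions are $\nu_\pm=\frac{1\pm\rho}2\delta_M+\frac{1\mp\rho}2\delta_1$.

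From an interior state, the optimal value at price $\theta$ is at most $|\theta_0-\theta_1|$. Walking straight to the better end comes within $\rho M/H$ of this. Hence $|g_+-g_-|\le\rho^2M/H=\epsilon$. Choosing the direction by one fair coin has cost $0$ and reward at least $-\rho M/H$.

Suppose a stationary policy has error at most $\eta_0$ from both starts, and put $\chi=\eta_0/\rho+M/H$. Let $x(j)$ be its normalized cost from state $j$. With $T_i$ the hitting time of $i$, define
$$F_+(j)=\mathbb E_j\gamma^{T_{M+1}},\qquad F_-(j)=\mathbb E_j\gamma^{T_0},\qquad S=1-F_+-F_-.$$
The policy's reward is $x-\rho S$, and $|x-(F_+-F_-)|\le S$.

The error bounds give $\nu_\pm x\le\eta_0$ and $\nu_\pm(x-\rho S)\ge-\rho\chi$. So $|\nu_\pm x|\le\rho\chi$ and $\nu_\pm S\le2\chi$. Adding and subtracting over the two starts yields
$$|x(1)|,\ |x(M)|\le2\chi,\qquad S(1)+S(M)\le4\chi.$$
Therefore $2F_+(1)\ge1+x(1)-2S(1)\ge1-10\chi$, and likewise $2F_-(M)\ge1-10\chi$.

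Assume $\chi\le1/30$, so that $F_+(1),F_-(M)\ge1/3$. Then both moves have positive probability at every interior state. Make the two ends reflecting, which gives an irreducible birth-death chain. Every path from $1$ to $M+1$ visits all states in between. By the strong Markov property, $\mathbb E_j\gamma^{T_{M+1}}\ge\gamma/3\ge1/6$ for every $j$.

This expectation is the probability of hitting $M+1$ before an independent geometric time of mean $H$. So $t^*=\max_j\mathbb E_jT_{M+1}$ satisfies $t^*\le H+\frac56t^*$, that is, $t^*\le6H$. The same bound holds for $T_0$. The commute time between the ends is thus at most $12H$.

On a path with edge conductances $c_1,\dots,c_{M+1}$, the commute time between the ends equals $2(\sum_ic_i)(\sum_i1/c_i)$ (Chandra et al., 1996). By Cauchy–Schwarz it is at least $2(M+1)^2>12H$, a contradiction.

Hence $\chi>1/30$. Since $M/H\le1/60$, we get $\eta_0>\rho/60\ge H^{1/4}\sqrt\epsilon/120$. Lemma 4(b) with $k=2$ finishes this case.

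**(c) The triangle.** Take $m=2$, setting any further costs to zero. Indices lie in $\mathbb Z_3$.

- At $z_i$, the agent chooses whether to move to $y_i$ or $y_{i+1}$.
- At $y_i$, it chooses between the absorbing states $o_{i+1}$ and $o_{i+2}$.
- Rewards and costs vanish except at the absorbing states, where $R(o_j)=\mathbb 1\{j=0\}$ and $C_i(o_j)=\frac13-\mathbb 1\{j=i\}$ for $i=1,2$.

Let $\nu_i=\delta_{z_i}$. From every $z_i$, each of the three outcomes can be reached in exactly two steps. So $g_0=g_1=g_2$, and the critic of Lemma 4 has zero residual and equals $Q^*$. The constrained optimum makes the three outcomes equally likely.

For a stationary policy, let $p_i$ be the probability of moving from $y_i$ to $o_{i+1}$. Some index satisfies $p_i\le p_{i+1}$. Let $w$ be the probability of moving from $z_i$ to $y_i$. From $z_i$, the outcomes $o_{i+1}$ and $o_i$ have probabilities $wp_i$ and $(1-w)(1-p_{i+1})$. Their product is at most
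$$w(1-w)\,p_i(1-p_i)\le\tfrac1{16}.$$
So some outcome has probability at most $1/4$. If it is $o_0$, the reward falls short by at least $\gamma^2/12$. Otherwise a constraint is violated by at least that amount. Thus $\operatorname{err}_i\ge1/48$, and Lemma 4(b) with $k=3$ completes the proof. ∎
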